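# FROM OBSERVED ACTIONS TO LONG-RUN OPTIMALITY AGAINST HEDGE: ONE STRATEGY FOR ALL GAMES, WITH RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A strategist faces full-history Hedge with learning rate $t^{-\alpha}$ and maximizes the lower limit of its expected average payoff. Anonymous (2027) attains the optimum $V$ when the game is known and computable, without a convergence rate. We give one algorithm that attains $V$ in every finite game while knowing only the numbers of actions. Both payoff matrices, the prior and $\alpha$ are unknown real parameters, and the game may be degenerate. At horizon $T$, the algorithm loses $o(1/(\log\log T\cdot\log\log\log T))$ against the best average that an informed strategist can guarantee at all horizons beyond $\log T$. The exponent of the last factor cannot be raised, even when there are only two candidate games. For almost every learner matrix, we also prove that an informed strategist can approach $V$ at a polynomial rate, and that $V$ depends on neither the prior nor $\alpha$. In these games our bound is a rate of convergence to $V$ itself.

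## 1 INTRODUCTION

A strategist who plays against Hedge shapes the learner's future behavior with every move, and can sometimes earn more than by committing to one mixed action (Deng et al., 2019). Anonymous (2027) studies the infinite interaction with learning rate $t^{-\alpha}$. Theorem 4 of that paper gives, for each known computable game, a computable strategy whose expected averages have the optimal lower limit $V$. It covers neither unknown games nor the speed of convergence. We address both.

Estimating the game and then planning meets three obstacles. The value $V$ is discontinuous in the learner's matrix. The response in round $t$ depends on that matrix at precision $t^{\alpha-1}$, so a fixed estimate eventually becomes useless. Finally, an experiment that ends in round $s$ can depress payoffs for about $s^{1/\alpha}$ rounds.

Our strategy, *Identify–Plan–Track* (IPT), explores at rare random times. It estimates the game and determines which equations from a finite list the learner's matrix satisfies exactly. Between nearby matrices that satisfy these equations, any plan can be transported by inserting a small fraction of extra rounds. IPT plans for one such matrix and corrects the transport during play.

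**Contributions.** We prove three results.

1. IPT attains $V$ in every game, with an explicit bound at every large horizon (Theorem 3).
2. The exponents in this bound are optimal (Theorem 4).
3. In nondegenerate games, some informed strategy has error $O(T^{-(1-\alpha)/(2n+1)})$, where $n$ is the number of learner actions (Theorem 5).

## 2 Problem Formulation and Related Work

### 2.1 Repeated-Game Model

**Game and update.** In round $t$, the strategist chooses $a_t\in[m]$ and the learner simultaneously chooses $b_t\in[n]$. Their payoff matrices are $A\in[0,1]^{m\times n}$ and $B\in\mathbb R^{m\times n}$. Let $N(t)$ be the count vector of the strategist's first $t$ actions. The learner draws $b_t$ from

$$p_t=\operatorname{softmax}\big(\theta+t^{-\alpha}B^\top N(t-1)\big),\qquad \theta=\log q, \tag{1}$$

where $q$ is a positive prior and $0<\alpha<1$. A *game* is a tuple $(A,B,q,\alpha)$. Its entries need not be computable.

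**Information.** IPT receives $m$ and $n$. After round $t$ it sees $b_t$ and a rational number in $[0,1]$ within $1/t$ of its own payoff. It never sees $p_t$ or the learner's payoff. Computation takes place between rounds.

**Notation.** We write $|\cdot|$ for the $\ell_1$ norm, $\|\cdot\|$ for the largest absolute entry, $\circ$ for the coordinatewise product, and $\Delta_m$ for the simplex. For a matrix $X$ with columns $X_b$, put $h^X_{bd}(x)=(X_b-X_d)^\top x$. Implicit constants depend only on the game.

### 2.2 Long-Run Objective

For a randomized history-dependent strategy $\pi$, define

$$F_T(\pi)=\frac1T\,\mathbb E\sum_{t\le T}A_{a_tb_t},\quad J(\pi)=\liminf_{T\to\infty}F_T(\pi),\quad V=\sup_\pi J(\pi),\quad V_\tau=\sup_\pi\inf_{T\ge\tau}F_T(\pi). \tag{2}$$

The suprema include strategies that know the game. Exchanging the suprema over $\tau$ and $\pi$ shows that $V_\tau\uparrow V$.

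For an action word $w$, let $S_T(w)$ be the expected payoff of its first $T$ letters. Since (1) depends only on the strategist's actions, $F_T(\pi)=\mathbb E S_T(w)/T$, where $w$ is the random word played by $\pi$.

### 2.3 Related Work

**Known learners.** The closest result is Theorem 4 of Anonymous (2027). We take three ideas from that paper: randomized plans that control many horizons at once, the decay of a fixed inherited history, and replanning at sparse random times. Deng et al. (2019) describe play against mean-based learners as a scale-invariant control problem, a viewpoint we use for Theorem 5. Guruganesh et al. (2024) consider uncertain horizons in repeated contracts. Assos et al. (2025) prove that finite-horizon planning against Hedge is computationally hard.

**Unknown learners.** Letchford et al. (2009) learn best-response regions by queries. Brown et al. (2023), Zhang et al. (2025) and Handina et al. (2026) steer learners with unknown payoffs toward the Stackelberg value. That value can be smaller than $V$ (Section 4.3).

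**General environments.** Ryabko & Hutter (2008) obtain optimal average reward in countable classes of environments with sublinear recovery cost. Our class is uncountable, and its recovery cost can be superlinear.

**Tools.** The transport map combines Fourier–Motzkin elimination with the extension formula of McShane (1934). It is related to bi-Lipschitz triviality of semialgebraic families (Valette, 2005), but must also preserve monotonicity. We use the center-of-gravity method, the determinant argument of linear bandits (Dani et al., 2008), and a change of measure in the style of Lai & Robbins (1985). We also represent Hedge by a single random perturbation, as in Kalai & Vempala (2005).

## 3 Proposed Method

IPT runs in epochs, each with three steps. It plays action 1 before the first epoch. If an instruction cannot be carried out, it plays action 1 until the epoch ends.

### 3.1 Step 1: Identify the Game at Sparse Times

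**Schedule.** For each $k\ge1$, draw an integer $i$ uniformly from $[2^k,2^{k+1})$, then $i'$ uniformly from $[2^i,2^{i+1})$, and then $j_k$ uniformly from $[2^{i'},2^{i'+1})$. Thus $I_k\le j_k<I_{k+1}$, where $I_k=2^{2^{2^k}}$. Epoch $k$ consists of the rounds $s_k<t\le s_{k+1}$ and uses

$$s=s_k=2^{2^{j_k}},\qquad H=2^{2^{I_{k+2}}}>s_{k+1},\qquad \varepsilon=2^{-2^{\lfloor j_k/2\rfloor}}. \tag{3}$$

The *reading* $\tilde p_t$ is the empirical distribution of the learner's last $\varepsilon^{-33}$ actions before round $t$.

**Trials.** Fix a nonempty $\Sigma\subseteq[m]$ of size $r$. A *grid point* is a distribution with support $\Sigma$ whose entries are fractions with denominators at most $k$. A trial is specified by $\Sigma$ and an $(r-1)\times(r-1)$ array of ordered pairs of grid points.

Write the counts as $N^\circ+y$, where $N^\circ$ is their value at the start of the trial. To *move to* $x$ is to raise $y$ to $\lceil k|y|x\rceil$, staying within one unit of the straight segment in every coordinate. This is possible whenever the entries of $x$ on $\Sigma$ are at least $1/k$. The trial runs as follows.

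1. Play each action of $\Sigma$ exactly $|N^\circ|^k$ times.
2. For each pair $(x,x')$, move to $x$ and then to $x'$. During the second move, record $y/|y|$ when the reading first reaches $\ell_1$ distance 1 from its value at the start of that move.
3. End the trial unless the records in each row span a hyperplane of $\mathbb R^\Sigma$, and these hyperplanes meet the simplex $\Delta_\Sigma$ in a single point with entries at least $1/k$.
4. Move to that point and call the resulting counts $N$. Raise them to $2N$. Then, for each power of two $l\le|N|$ in increasing order, play every action of $[m]$ for $l$ consecutive rounds.

IPT runs every trial twice.

**Estimates.** Keep only the columns observed during the trials. Let $\hat A_{ab}$ be a payoff reported for $(a,b)$ during the trials.

A *fit* is a triple $(\tilde B,\hat\theta,\hat\alpha)$ whose responses (1) are within $2\varepsilon^{16}$, in $\ell_1$, of all readings from the trials. Its entries are multiples of $H^{-2}$, with $\|\tilde B\|,\|\hat\theta\|\le k$ and $0<\hat\alpha<1$. The first column of $\tilde B$ and the first entry of $\hat\theta$ are zero. Choose a fit, taking $\tilde B=0$ and $\hat\alpha=1/2$ if possible.

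### 3.2 Step 2: Plan in a Model with the Right Degeneracies

**Model set.** Proposition 1 supplies a finite set $\mathcal P$ of polynomials in the entries of a matrix. Define

$$\mathcal M=\big\{X:\ \|X-\tilde B\|\le\varepsilon^{15}/2,\ \ f(X)=0\text{ for all }f\in\mathcal P\text{ with }|f(\tilde B)|\le\varepsilon\big\},$$

and choose $\hat B\in\mathcal M$ with algebraic entries.

**Reference plan.** Put

$$z^X_\tau(v)=\hat\theta+\tau^{-\hat\alpha}X^\top v,\qquad P^X_\tau(v)=\operatorname{softmax}z^X_\tau(v).$$

For $w\in[m]^H$, let $x^\tau$ be the all-ones vector plus the counts of its first $\tau-1$ letters. Its estimated payoff is

$$\hat S_T(w)=\sum_{\tau\le T}\hat A_{w[\tau],\cdot}\,P^{\hat B}_\tau(x^\tau).$$

By finite search, find a law $\mu$ with dyadic probabilities that maximizes $\min_{s\le T\le H}\mathbb E_\mu\hat S_T/T$ to within $\varepsilon$. Draw the reference $W\sim\mu$ with fresh random bits.

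### 3.3 Step 3: Track the Plan in the True Game

**Local queries.** Now let $N^\circ$ denote the counts after Step 1, and let $x^\tau$ refer to $W$. Define the box

$$K_\tau=\{v:\ x^\tau\le v\le(1+\varepsilon^{14})x^\tau\}.$$

IPT maintains a scalar $\lambda$, initially 1. To *go to* $v$ is to raise the counts to $N^\circ+\lfloor\lambda v\rfloor$. To *query* $v\in K_\tau$ is to multiply $\lambda$ by $1+\varepsilon^{14}$, go to $v$, and take the reading. The increase in $\lambda$ makes this possible from any point of the box. At most $1/\varepsilon$ queries are allowed in an epoch.

**Execution.** IPT also maintains a hypothesis $X\in\mathcal M$, initially $\hat B$. Let $\Psi^X$ be the map of Proposition 1 from $\hat B$ to $X$, with $\delta=\varepsilon^{15}$. For $\tau=\tau_0,\tau_0+1,\dots$, where $\tau_0=|N^\circ|^k$, do the following.

1. Go to $\Psi^X(x^\tau)$.
2. While $|\tilde p_t-P^{\hat B}_\tau(x^\tau)|>\varepsilon$, perform a *repair* and then query $\Psi^X(x^\tau)$.
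3. Play $W[\tau]$.

A repair learns the true response on $K_\tau$ by queries, adds a linear constraint to $\mathcal M$, and chooses a new $X$. Section A.2.4 specifies it.

## 4 Theoretical Guarantees

All proofs are in Appendix A.

### 4.1 Plans Can Be Transported Between Nearby Games

**Proposition 1 (Monotone transport).** *From $m,n$ one can compute a finite set $\mathcal P$ of integer polynomials with the following property. Fix $B$, let $k$ be sufficiently large, and let $\delta>0$ and $H\ge3$ satisfy $\nu:=k^{m+2}\delta\log H\le1$. Suppose that $X$ and $X'$ are entrywise within $\delta$ of $B$, and that every member of $\mathcal P$ vanishing at $B$ also vanishes at $X$ and $X'$.*

*Then there is a coordinatewise nondecreasing map $\chi:[H]^m\to[1,1+\nu]^m$ such that $\Psi(x)=\chi(x)\circ x$ satisfies*

$$\big|h^{X'}_{bd}(\Psi(x))-h^X_{bd}(x)\big|\le\nu\,\big|h^X_{bd}(x)\big|\qquad\text{for all }b,d,x. \tag{4}$$

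*For algebraic data, $\Psi$ is computable from $X,X',k,\delta$.*

**Why monotonicity matters.** Counts cannot decrease, so an arbitrary change of coordinates could not be played. The properties of $\chi$ give

$$\lfloor\lambda\Psi(x+e_a)\rfloor\ge\lfloor\lambda\Psi(x)\rfloor+e_a\qquad(\lambda\ge1). \tag{5}$$

A transported plan is therefore the original word with extra letters inserted.

### 4.2 One Epoch Matches the Informed Benchmark

**Theorem 2 (Epoch guarantee).** *For every game there is a constant $c$ such that the following holds for all large $k$. Conditional on the schedule, every horizon $T$ in epoch $k$ with $\log_2\log_2T\ge j_k+k^c$ satisfies $F_T\ge V_s-O(\varepsilon)$.*

**Why a coarse estimate suffices.** The error in (4) is relative, so ties are preserved at every scale. IPT needs high absolute precision only near the states it visits, and $O(\log^2H)$ local queries provide it for the whole epoch.

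### 4.3 One Strategy Is Optimal in Every Game

**Theorem 3 (Universal long-run optimality).** *IPT is a computable randomized strategy $\sigma$ that uses finitely many random bits in each round. In every game,*

$$F_T(\sigma)\ge V_{\log T}-o\!\left(\frac1{\log\log T\cdot\log\log\log T}\right). \tag{6}$$

*In particular, $J(\sigma)=V$.*

**What the statement adds.** A strategist who knows a computable game can produce the payoff reports itself. Theorem 3 therefore contains the attainment result of Anonymous (2027), and removes its knowledge and computability assumptions. The error term also improves on that paper's bound for the cost of replanning, which has order $(\log\log T)^{-1/2}$ (its Lemma 14).

**Why the Stackelberg value is not enough.** Let $B$ be the $3\times3$ identity, and let $A_{ab}=1$ if $a\equiv b+1\pmod3$ and $0$ otherwise. The Stackelberg value is $1/2$. Fix an integer $r>1/(1-\alpha)$, and in block $i$ raise the count of action $i\bmod3$ to $i^r$. For a fraction $2/3-o(1)$ of the block, column $i-1$ leads by a diverging logit gap. Hence $V\ge2/3$.

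### 4.4 The Loss Cannot Be Much Smaller

Fix any $\alpha$, the uniform prior, and

$$A=\begin{pmatrix}1&0&1/2\\0&0&2/3\end{pmatrix},\qquad B^\delta=\begin{pmatrix}0&0&-1\\-1&0&\delta\end{pmatrix}. \tag{7}$$

**Theorem 4 (Lower bound).** *Fix $\delta\in(0,1]$. Against $B^\delta$ the value is $2/3$, while against $B^0$ we have $V_\tau=V=1/2$ for every $\tau$. If $J(\pi)=2/3$ against $B^\delta$, then against $B^0$,*

$$\sum_{T\ge2}\frac{V-F_T(\pi)}{T\log T}=\infty. \tag{8}$$

*Consequently, for every $\eta>0$, no strategy satisfies (6) in both games with the error replaced by $O\big(1/(\log\log T\,(\log\log\log T)^{1+\eta})\big)$.*

### 4.5 Nondegenerate Games Have Polynomial Rates

Call $B$ *nondegenerate* if, for every $x\in\Delta_m$, the best-response columns are affinely independent when restricted to the support of $x$.

Almost every $B$ is nondegenerate. Indeed, almost surely all square minors of each matrix $(B_b-B_d)_{b\ne d}$ are nonzero. The differences from one best response to the others are orthogonal to $x$. They are then fewer than the size of its support, and hence independent on it.

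**Theorem 5 (Convergence to the value).** *If $B$ is nondegenerate, then $V$ does not depend on $q$ or $\alpha$, and some strategy $\pi$ satisfies*

$$F_T(\pi)\ge V-O\big(T^{-(1-\alpha)/(2n+1)}\big). \tag{9}$$

*In particular, (6) holds with $V$ in place of $V_{\log T}$.*

**Why a rate is possible.** A strategy that becomes good only at enormous horizons may use cycles on many time scales. We compress it to a path with few switches. A small perturbation then makes that path playable at early times.

## 5 Discussion and Conclusion

Knowledge of the game is unnecessary for long-run optimality against full-history Hedge. The cost of learning a continuum of games has the same iterated-logarithmic exponents as the cost of distinguishing two.

**Limitations.** The bounds are asymptotic for each fixed game. IPT is not efficient, and we report no experiments. In degenerate games we do not bound $V-V_\tau$. The strategy in (9) comes from compactness, and we claim neither its computability nor the optimality of its exponent. Theorem 4 uses a degenerate game, so faster learning may be possible under nondegeneracy.

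## REFERENCES

Anonymous. From finite plans to long-run optimality against Hedge. Submitted to ICLR, 2027.

A. Assos, Y. Dagan, and N. Rajaraman. Computational intractability of strategizing against online learners. arXiv:2503.04202, 2025.

W. Brown, J. Schneider, and K. Vodrahalli. Is learning in games good for the learners? *NeurIPS*, 2023.

V. Dani, T. Hayes, and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

Y. Deng, J. Schneider, and B. Sivan. Strategizing against no-regret learners. *NeurIPS*, 2019.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 10, 1960.

G. Guruganesh, Y. Kolumbus, J. Schneider, I. Talgam-Cohen, E.-V. Vlatakis-Gkaragkounis, J. Wang, and S. M. Weinberg. Contracting with a learning agent. arXiv:2401.16198, 2024.

T. Handina, T. Li, K. Panaganti, E. Mazumdar, and A. Wierman. Leveraging machine-learned advice in strategic interactions with no-regret learners. arXiv:2606.10261, 2026.

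A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 71, 2005.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 6, 1985.

J. Letchford, V. Conitzer, and K. Munagala. Learning and approximating the optimal strategy to commit to. *SAGT*, 2009.

E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 40, 1934.

D. Ryabko and M. Hutter. On the possibility of learning in reactive environments with arbitrary dependence. *Theor. Comput. Sci.*, 405, 2008.

A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

G. Valette. Lipschitz triangulations. *Illinois J. Math.*, 49, 2005.

Y. Zhang, Y.-A. Ma, and E. Mazumdar. Learning to steer learners in games. *ICML*, 2025.

## A PROOFS OF THE THEORETICAL RESULTS

### A.1 Proof of Proposition 1: Monotone Transport

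**The polynomials.** Fix an ordering $x_1,\dots,x_m$ of the coordinates. We consider linear forms in $x$ whose coefficients are integer polynomials in a matrix variable. A superscript indicates the matrix substituted.

Let $\mathcal F_m$ consist of the forms $h_{bd}$ and the coordinates. Write each $f\in\mathcal F_i$ as $c_fx_i+\bar f(x_1,\dots,x_{i-1})$, and set

$$\mathcal F_{i-1}=\{\bar f:f\in\mathcal F_i\}\cup\{c_f\bar g-c_g\bar f:f,g\in\mathcal F_i\}.$$

Note that $x_i\in\mathcal F_i$. Let $\mathcal P$ contain all the $c_f$, over all levels and orderings.

**A triangular map.** Put $\delta_i=k^i\delta$. We construct functions $\Phi_i(x_1,\dots,x_i)$ such that $\Phi_i-x_i$ is $\delta_i$-Lipschitz in $\ell_1$ and

$$|f^{X'}(\Phi(x))-f^X(x)|\le\delta_i|f^X(x)|\qquad(f\in\mathcal F_i). \tag{10}$$

Level zero is trivial. At level $i$, a form with $c_f^B=0$ has $c_f^X=c_f^{X'}=0$, so it inherits (10) from $\bar f$. Call the other forms *active*. For large $k$ they are exactly those with $c_f^X\ne0$, and they satisfy $c_f^{X'}/c_f^X=1+O(\delta)$. For active $f$, define

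$$\rho_f=-\bar f^X(x)/c_f^X,\qquad \rho'_f=-\bar f^{X'}(\Phi(x))/c_f^{X'},\qquad u_f=\rho_f'-\rho_f.$$

By induction, $u_f$ is $O(\delta_{i-1})$-Lipschitz. Since $\rho_f-\rho_g=(c_f\bar g-c_g\bar f)^X/(c_f^Xc_g^X)$, level $i-1$ also gives, for large $k$,

$$|u_f-u_g|\le\Lambda|\rho_f-\rho_g|,\qquad \Lambda=\sqrt k\,\delta_{i-1}.$$

Define

$$\Phi_i=x_i+\min_{f\text{ active}}\{u_f+\Lambda|x_i-\rho_f|\}.$$

The triangle inequality gives $|\Phi_i-x_i-u_f|\le\Lambda|x_i-\rho_f|$ for every active $f$. Thus $f^{X'}(\Phi)=c_f^{X'}(\Phi_i-\rho_f')$ equals $f^X(x)=c_f^X(x_i-\rho_f)$ up to relative error $O(\Lambda)$. Also $\Phi_i-x_i$ is $O(\Lambda)$-Lipschitz. Both bounds are at most $\delta_i$ for large $k$, which completes the induction.

**Combining the orderings.** For an ordering $o$ and $x\ge\mathbf 1$, write the resulting map as $(\mathbf 1+\xi^o(x))\circ x$. Applying (10) to the coordinates gives $\|\xi^o\|\le\delta_m$. Give $o$ the weight

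$$\max\Big\{0,\ \min_{i\le l}\frac{x_{o(l)}}{x_{o(i)}}-\frac12\Big\}.$$

An ordering that sorts $x$ increasingly has weight $1/2$. The normalized weights $w_o$ therefore change by $O(1/x_c)$ when $x$ becomes $x+e_c$.

Suppose $w_o(x)>0$. If $c$ comes after $a$ in $o$, this step leaves $\xi_a^o$ unchanged. Otherwise $x_c\le2x_a$, and $\xi^o_a$ changes by at most $2\delta_m/x_a\le4\delta_m/x_c$. Hence $\xi=\sum_ow_o\xi^o$ satisfies, with $\kappa=k^{m+1}\delta$,

$$\|\xi(x)\|\le\kappa,\qquad\|\xi(x+e_c)-\xi(x)\|\le\kappa/x_c.$$

By convexity, $(\mathbf 1+\xi(x))\circ x$ still satisfies (10) for the forms $h_{bd}$.

**Monotonicity.** Set

$$\omega(x)=1+4\kappa\Big(1+\sum_c\sum_{1\le l<x_c}\frac1l\Big),\qquad\chi=\omega\cdot(\mathbf 1+\xi).$$

On $[H]^m$ we have $\omega=1+O(\kappa\log H)\le2$ and $\chi_a\ge(1+4\kappa)(1-\kappa)\ge1$. Moreover,

$$\chi_a(x+e_c)-\chi_a(x)\ge(1-\kappa)\frac{4\kappa}{x_c}-\frac{2\kappa}{x_c}\ge0.$$

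Since $\nu=k\kappa\log H$, the upper bound on $\chi$ and (4) follow for large $k$. All the formulas are explicit. ∎

### A.2 Proof of Theorem 2: Epoch Guarantee

#### A.2.1 Scales and readings

Condition on the schedule. We have $j_k\ge I_k$ and $\log_2\log_2H\le2^{(\log_2j_k)^4}$. Hence, uniformly in the schedule as $k\to\infty$,

$$\log H=\varepsilon^{-o(1)},\qquad \exp(k^{O(1)})=\varepsilon^{-o(1)},\qquad 1/\varepsilon=s^{o(1)}. \tag{11}$$

Call a quantity *negligible* if it is $O(s^{-c})$ for a constant $c>0$. Such a quantity is eventually below every fixed power of $\varepsilon$.

**Lemma 6 (Relative stability).** *Let $\theta$ range over a bounded set and let $\|\theta'-\theta\|\le\nu\le1/2$. If every difference $y'_b-y'_d$ equals $y_b-y_d$ up to relative error $\nu$, then*

$$|\operatorname{softmax}(\theta'+y')-\operatorname{softmax}(\theta+y)|=O(\nu).$$

*Proof.* Let $d$ maximize $y$, and put $u=y_d-y_b$ and $u'=y'_d-y'_b$. Then $|e^{-u'}-e^{-u}|\le\nu ue^{-u/2}\le\nu$. So the weights $e^{\theta_b-u}$ change by $O(\nu)$, and their sum is bounded below. ∎

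Small additive errors in the logits can be absorbed into $\theta'$.

Call a column *live* if it is a best response to some point of $\Delta_m$. By compactness, any other column has probability $O(e^{-ct^{1-\alpha}})$ in round $t$. For the rest of Section A.2 we delete these other columns, which changes $p_t$ negligibly for $t\ge\sqrt s$. We also normalize the first column of $B$ and the first entry of $\theta$ to zero by subtraction. If now $B=0$, the response does not depend on $\alpha$, and we set $\alpha=1/2$.

Let $E$ be the event that the following hold throughout the epoch:

- only live columns occur in play or in a reading;
- $|\tilde p_t-p_t|\le\varepsilon^{16}$.

Let $E_0\supseteq E$ be the same event through the end of Step 1. The logits move by $O(t^{-\alpha})$ per round, so $p_t$ varies negligibly within a reading window. Azuma's inequality and a union bound give

$$\Pr(E^c)\le 2nH\exp\big(-1/(8n^2\varepsilon)\big)+\text{negligible}\le\varepsilon.$$

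#### A.2.2 Identification

There are $k^{O(1)}$ trials, and a trial that starts after $t$ rounds ends by round $t^{2k}$. Hence

$$\log_2\log_2(\tau_0^2)\le j_k+k^{O(1)}. \tag{12}$$

**Lemma 7 (Identification).** *For large $k$, on $E_0$, the observed columns are exactly the live ones. The estimate $\hat A$ is defined and has negligible error. The estimates $\tilde B,\hat\theta,\hat\alpha$ exist and have errors at most $\varepsilon^{16-o(1)}$.*

*Proof.* **Corners.** Let $C_b\subseteq\Delta_m$ be the polytope on which $b$ is a best response. A *corner* is a vertex of some $C_b$. Each intersection $C_b\cap C_d$ is a face of both polytopes, and these polytopes cover the connected simplex. So the graph that joins two live columns when they are best responses at a common corner is connected.

Fix a corner $v$ with support $\Sigma$ of size $r\ge2$. It lies in a cell $C_d\cap\Delta_\Sigma$ of full dimension in $\Delta_\Sigma$. By the common-face property, it is a vertex of that cell. It is therefore the unique intersection point of the hyperplanes of $r-1$ facets, none of which lies in the boundary of $\Delta_\Sigma$.

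For each of these facets, choose $r-1$ short segments with rational endpoints that cross it at affinely independent points. Each can be chosen to run from the interior of the cell to the interior of an adjacent cell, within the union of the two. For large $k$, these segments specify one of the trials.

**That trial reaches the corner.** Let $t_1$ be the time after its first instruction. From then on $t^{-\alpha}|N^\circ|$ is negligible. On each segment, the best-response sets on the two sides of the crossing are constant and disjoint. Every other column trails by at least a constant times the distance to the crossing.

At distance more than $Ct_1^{\alpha-1}$, for a large constant $C$, the reading is thus within $1/4$ of the prior conditioned on the current best-response set. Each record is therefore within $O(t_1^{\alpha-1})$ of its crossing. The computed point depends smoothly on the records, so it is within $O(t_1^{\alpha-1})$ of $v$.

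The moves multiply the time by $k^{O(1)}$. In the last instruction, with $t=|N|$, we obtain

$$|N-tv|\le k^{O(1)}t^\alpha.$$

This bound is immediate when $r=1$.

Let $l$ be the power of two in $[t^\alpha,2t^\alpha)$. At $N$, at $2N$, and throughout the runs of length $l$, every best response to $v$ has probability at least $\exp(-k^{O(1)})=\varepsilon^{o(1)}$. Each such run is longer than a reading window. So every action $a$ is observed together with every live column $b$. This proves the claims about the columns and $\hat A$.

**Accuracy of a fit.** Rounding the true parameters gives a fit. If $B=0$, the preferred kind of fit exists, and any one reading determines $\theta$ to within $O(\varepsilon^{16})$.

Suppose $B\ne0$, and consider any fit and two best responses $b,d$ at a corner. At the states just listed, their true and fitted log-odds have size at most $k^{O(1)}$ and differ by at most $\zeta=\varepsilon^{16-o(1)}$. Since $\|\hat\theta\|\le k$, replacing the round number by $t$ at $N$, and by $2t$ at the later states, changes both log-odds negligibly.

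Subtracting the log-odds at the two ends of each run of length $l$ gives

$$\big\|(2t)^{\alpha-\hat\alpha}(\tilde B_b-\tilde B_d)-(B_b-B_d)\big\|=O(\zeta). \tag{13}$$

By connectedness, some such pair has $B_b\ne B_d$. The second run of its trial gives (13) at a time $t'\ge2t$. Thus $(t'/t)^{\alpha-\hat\alpha}=1+O(\zeta)$, and $|\alpha-\hat\alpha|=O(\zeta)$. Now (13) determines $B_b-B_d$ to within $O(\zeta\log H)$ for every edge of the graph.

If $L_1,L_2$ are the log-odds at $N$ and $2N$, then up to negligible error

$$\theta_b-\theta_d=\frac{2^{1-\alpha}L_1-L_2}{2^{1-\alpha}-1}.$$

The fit obeys the same identity with its own parameters. Summing along paths in the graph and using (11) finishes the proof. ∎

For large $k$, the test $|f(\tilde B)|\le\varepsilon$ now selects exactly the members of $\mathcal P$ that vanish at $B$. Hence $B\in\mathcal M$, and Proposition 1 applies to any two members of $\mathcal M$, with $\nu\le\varepsilon^{14}$.

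#### A.2.3 Value of the reference

**Lemma 8 (Planning value).** *On $E_0$, we have $\mathbb E_\mu\hat S_T/T\ge V_s-O(\varepsilon)$ for $s\le T\le H$.*

*Proof.* Let $\Psi$ be the transport from $B$ to $\hat B$. Given $w\in[m]^H$ with states $x^\tau$, form a word $w'$ that reaches the counts $\lfloor\Psi(x^\tau)\rfloor$ and then plays $w[\tau]$, for each $\tau$ in turn. This is possible by (5). Truncate $w'$ at length $H$.

For $\tau\ge\sqrt s$, the letter $w[\tau]$ has position $t=(1+O(\varepsilon^{14}))\tau$ in $w'$. Lemma 7 and (11) give $t^{-\hat\alpha}/\tau^{-\alpha}=1+O(\varepsilon^{14})$. By (4) and Lemma 6, its estimated reward in $w'$ is within $O(\varepsilon^{14})$ of its true reward in $w$.

Rewards lie in $[0,1]$, so $\hat S_T(w')\ge S_T(w)-O(\varepsilon T)$ for $s\le T\le H$. Apply this to the word of an arbitrary strategy, and use the near-optimality of $\mu$. ∎

#### A.2.4 Repairs

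Work on $E$, and drop the subscript $\tau$ from $z$, $P$ and $K$. The query cap ensures that $\lambda\le1+2\varepsilon^{13}$. After going to any $v\in K$, the round number is thus $t=(1+O(\varepsilon^{13}))\tau$. Rounding and $N^\circ$ affect the logits negligibly. Lemma 6 gives

$$|\tilde p_t-P^B(v)|\le\varepsilon^{12}, \tag{14}$$

and, for every $X\in\mathcal M$,

$$|P^X(\Psi^X(x^\tau))-P^{\hat B}(x^\tau)|=O(\varepsilon^{14}). \tag{15}$$

Put $R_i=\lceil i\log(1/\varepsilon)\rceil$. A repair has two parts.

**Part 1: Learn the response on the box.** Start with the cube of matrices of radius 1 around $\tilde B$, and repeat the following.

1. Let $Y$ be the centroid of the current polytope.
2. Cut $K$ by the hyperplanes $z^Y_d-z^Y_b\in\{0,R_6\}$, and query all $O(1)$ vertices of the resulting pieces.
3. Stop if each reading is within $4n\varepsilon^{12}$ of $P^Y$ in $\ell_1$.
4. Otherwise, some vertex $v$ has columns $b,d$ with $\tilde p(b)>P^Y_b(v)+2\varepsilon^{12}$ and $\tilde p(d)<P^Y_d(v)-2\varepsilon^{12}$. Keep only the matrices $Z$ with $h^Z_{bd}(v)\ge h^Y_{bd}(v)$.

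**Lemma 9 (Local learning).** *Part 1 stops after $O(\log H)$ queries, and then $\sup_K|P^Y-P^B|=O(\varepsilon^6)$.*

*Proof.* If $\|Z-B\|\le H^{-2}$, then $|P^Z-P^B|\le\varepsilon^{12}$ on $K$. At a cut, (14) gives $P^Z_b(v)>P^Y_b(v)$ and $P^Z_d(v)<P^Y_d(v)$. So every such $Z$ satisfies the cut strictly. A half-space bounded by a hyperplane through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum, 1960). There are therefore $O(\log H)$ cuts.

At termination, fix a piece. One column $d$ maximizes $z^Y$ throughout it. At its vertices, $P^Y_d\ge1/n$, so the odds of any $b$ against $d$ differ by $O(\varepsilon^{12})$ between $Y$ and $B$.

If $z_d^Y-z_b^Y\le R_6$ on the piece, the two log-odds differ by $O(\varepsilon^6)$ at the vertices. Otherwise $z_d^Y-z_b^Y\ge R_6$ on the piece, and both odds are $O(\varepsilon^6)$ at the vertices. Log-odds are affine, so either bound extends to the whole piece. ∎

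**Part 2: Add a constraint.** Let $\gamma_b=\max_dz^Y_d-z_b^Y$. A *witness* is a point $y\in K$ with columns $b,d$ such that

$$\gamma_b(y),\gamma_d(y)\le R_2,\qquad|\phi(X)-\phi(Y)|>\varepsilon^2,\qquad\text{where }\phi(Z)=\tau^{-\hat\alpha}h^Z_{bd}(y).$$

Find a witness, add the constraint $|\phi(Z)-\phi(Y)|\le\varepsilon^3$ to $\mathcal M$, and choose a new algebraic $X\in\mathcal M$.

Both columns have probability $\Omega(\varepsilon^2)$ under $P^Y(y)$. Lemma 9 then gives $|\phi(B)-\phi(Y)|=O(\varepsilon^4)$, so $B$ stays in $\mathcal M$.

**Lemma 10 (A witness exists).** *Every repair has a witness.*

*Proof.* Let $v=\Psi^X(x^\tau)$ and $v^*=\Psi^B(x^\tau)$. Both lie in $K$. The failed test, (14), (15) and Lemma 9 give

$$|P^X(v)-P^Y(v)|\ge\varepsilon/2,\qquad|P^X(v)-P^Y(v^*)|=O(\varepsilon^6). \tag{16}$$

Suppose there is no witness, and define $G(y)=\max\{z_b^X(y):\gamma_b(y)\le R_2\}$. Then

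$$|G(y)-z^X_b(y)-\gamma_b(y)|\le\varepsilon^2\qquad\text{whenever }\gamma_b(y)\le R_2. \tag{17}$$

In particular, any column attaining $G(y)$ has $\gamma_b(y)\le\varepsilon^2$. Near a point $y_0$, the function $G$ is therefore the maximum of the fixed affine family $\{z_b^X:\gamma_b(y_0)\le1\}$. So $G$ is locally convex, and hence convex on $K$.

Let $R'=R_2-1-\log(2n)$, and take any $b$ with $\max_dz^X_d(v)-z_b^X(v)\le R'$. We claim that $\gamma_b(v)\le R_2$. We have $P^X_b(v)\ge2e^{1-R_2}$, so (16) gives $\gamma_b(v^*)\le R_2-1$. If the claim fails, some $y$ between $v^*$ and $v$ has $\gamma_b(y)=R_2$. The convex function $G-z_b^X$ is at most $R'$ at $v$. By (17), it is at most $R_2-1+\varepsilon^2$ at $v^*$ and at least $R_2-\varepsilon^2$ at $y$. This is impossible, and the claim follows.

Thus both $P^X(v)$ and $P^Y(v)$ put mass $O(\varepsilon^2)$ outside $\{b:\gamma_b(v)\le R_2\}$. Within this set their log-odds agree to within $\varepsilon^2$. Hence $|P^X(v)-P^Y(v)|=O(\varepsilon^2)$, contradicting (16). ∎

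**Lemma 11 (Few repairs).** *There are $O(\log H)$ repairs, and the query cap is never reached.*

*Proof.* Let $X_i$ be the hypothesis rejected in repair $i$, and regard its witness functional $\phi_i$ as a vector. The cap gives $i\le1/\varepsilon$. The error $e_i=X_i-B$ satisfies

$$\|e_i\|_2\le\varepsilon^3,\qquad|\phi_i^\top e_i|\ge\varepsilon^2/2,\qquad|\phi_l^\top e_i|\le2\varepsilon^3\quad(l<i).$$

For $\Gamma_i=\mathrm{Id}+\sum_{l<i}\phi_l\phi_l^\top$, it follows that $e_i^\top\Gamma_ie_i\le4i\varepsilon^6$. By Cauchy–Schwarz,

$$\phi_i^\top\Gamma_i^{-1}\phi_i\ge\frac1{16i\varepsilon^2}\ge1.$$

Each repair therefore at least doubles $\det\Gamma_i$. Since $\|\phi_l\|_2=O(H)$ and $i\le H$, this determinant is $H^{O(1)}$. So there are $O(\log H)$ repairs and, by (11), $O(\log^2H)<1/\varepsilon$ queries. ∎

#### A.2.5 Completing the proof

By (12), we can choose $c$ so that the horizons in Theorem 2 satisfy $T\ge\tau_0^2$. On $E$, no instruction fails, by (5) and the preceding lemmas.

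Every letter $W[\tau]$ with $\tau_0\le\tau\le(1-\varepsilon)T$ is played by round $T$. It is played only after the test passes, so its conditional expected reward is within $O(\varepsilon)$ of its term in $\hat S_T(W)$. On $E$, the actual word $w$ therefore satisfies

$$S_T(w)\ge\hat S_T(W)-O(\varepsilon T).$$

The event $E_0$ is determined before $W$ is drawn, and $\Pr(E^c)\le\varepsilon$. Taking expectations and applying Lemma 8 gives $F_T\ge V_s-O(\varepsilon)$. ∎

### A.3 Proof of Theorem 3: Universal Long-Run Optimality

Let $u=\log_2\log_2T$, and choose $K$ with $I_K\le u<I_{K+1}$. Round $T$ lies in epoch $K-1$ or $K$. In the schedule, $j_k$ determines $i'$ and $i$, so

$$\Pr(j_k=j)\le\frac{4\cdot2^{-k}}{j\log_2j}.$$

The condition of Theorem 2 can fail only if $j_{K-1}$ or $j_K$ lies in $(u-K^c,u)$. This event has probability

$$O\!\left(\frac{K^c2^{-K}}{u\log u}\right)=o\!\left(\frac1{u\log u}\right).$$

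Outside it, Theorem 2 applies. By (11), the current epoch has $s\ge1/\varepsilon\ge\log H\ge\log T$. Its conditional expected average is thus at least $V_{\log T}-O(1/\log T)$. This proves (6), and $V_\tau\uparrow V$ gives $J(\sigma)=V$.

It remains to check computability. All matrices, points and logits used by IPT are algebraic. Emptiness of a semialgebraic set with algebraic coefficients is decidable, and an algebraic point of a nonempty one can be found (Tarski, 1951).

Comparing a reading with a softmax reduces to finding the signs of rational combinations of exponentials of algebraic numbers. By the Lindemann–Weierstrass theorem, exponentials of distinct algebraic numbers are linearly independent over the rationals. These signs are therefore decidable. The remaining searches are finite, the query cap bounds the repair loops, and all random draws are dyadic. ∎

### A.4 Proof of Theorem 4: Lower Bound

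In (7) the learner's scores are $(-N_2,\,0,\,\delta N_2-N_1)$. Action 1 has expected reward

$$\tfrac12-\tfrac12\big(p_t(2)-p_t(1)\big)\le\tfrac12,$$

and action 2 has expected reward $\frac23p_t(3)$. Against $B^0$, the latter is at most $1/3$, while constant action 1 earns exactly $1/2$ in every round. Against $B^\delta$, constant action 2 earns $2/3$ in the limit. This gives the stated values.

**The strategy must explore forever.** Fix $t_0$, and let $G$ be the event that $N_2(t)\le t/4$ for all $t\ge t_0$. For every history and every $b$,

$$\frac{p_t^\delta(b)}{p_t^0(b)}\ge\frac1{1+\exp\big(t^{-\alpha}(\delta N_2(t-1)-N_1(t-1))\big)}.$$

On histories consistent with $G$, the exponent is at most $-t^{-\alpha}(t-1)/2$ for $t>t_0$. The products of these ratios are thus bounded below by a constant $c>0$. Hence $\Pr^\delta(G)\ge c\Pr^0(G)$.

On $G$ we have $p^\delta_t(3)\to0$, so the expected stage rewards are eventually at most $1/2$. They never exceed $2/3$. Optimality against $B^\delta$ therefore forces $\Pr^\delta(G)=0$, and so $\Pr^0(G)=0$. Against $B^0$, there are almost surely infinitely many $u$ with $N_2(u)>u/4$.

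**Each exploration is costly.** Let $g_t\ge0$ be $1/2$ minus the conditional expected reward against $B^0$. For such a $u$ and for $u<t\le(u/4)^{1/\alpha}$, we have $p_t(1)\le p_t(2)/e$ and $p_t(2)\ge1/3$. Hence $g_t\ge1/10$, whichever action is played.

The sum of $1/(t\log t)$ over this range tends to $\log(1/\alpha)>0$. So $\sum_{t\ge2}g_t/(t\log t)=\infty$ almost surely. Finally,

$$V-F_T=\frac1T\sum_{t\le T}\mathbb Eg_t,\qquad\sum_{T\ge t}\frac1{T^2\log T}=\Omega\Big(\frac1{t\log t}\Big).$$

Exchanging the sums proves (8). The error term with exponent $1+\eta$ would make that series converge. ∎

### A.5 Proof of Theorem 5: Convergence to the Value

#### A.5.1 Compressing best-response paths

We consider score vectors modulo constants, with the norm $\operatorname{osc}y=\max y-\min y$. A *segment* is a triple $(y,u,b)$ with $u\in\mathbb R_+^m$, such that the *label* $b$ is a maximal coordinate of both its start $y$ and its end $y+B^\top u$.

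A *chain* from $y^-$ to $y^+$ is a finite list of segments $(y_i,u_i,b_i)$. It jumps from $y^-$ to the first start, from each end to the next start, and from the last end to $y^+$. Its *defect* $D$ is the total norm of these jumps. Its *length* is $\ell=\sum_i|u_i|$, and its *flow* is the matrix $\sum_iu_ie_{b_i}^\top$. Chains can be scaled by any positive factor.

**Lemma 12 (Compression).** *Let $Q\ge1$ be an integer. A chain with $r$ labels can be replaced by one with the same endpoints and flow, no new labels, $O(Q^{2r-2})$ segments, and defect $O(D+\ell/Q)$.*

*Proof.* We use induction on $r$. If $b$ is the only label, take the single segment $(y_1+De_b,\sum_iu_i,b)$.

Now let the label set $U$ have size $r\ge2$. Put $\Delta=D+\ell/Q$, and define the convex function $g(y)=\max_dy_d-\min_{b\in U}y_b$.

**Cut near ties.** Split the chain greedily into maximal runs with fewer than $r$ labels. Consecutive runs meet at the end of the earlier run's last segment. Two consecutive runs use every label. At their junction, $g$ is therefore at most a constant times their total length and defect.

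Group the runs into batches of $2Q$. In each full batch, cut at the junction of the smallest of its $Q$ disjoint pairs. The cut points $c_1,\dots,c_h$ satisfy $\sum_ig(c_i)=O(\Delta)$, and each resulting piece has at most $4Q$ runs.

Apply the induction hypothesis to every run. Each piece now has $O(Q^{2r-3})$ segments, and the total defect is $O(\Delta)$. If $h\le1$, we are done. Otherwise, keep the two outer pieces.

**Replace the inner pieces.** Delete the coordinates outside $U$, and regard each inner piece as a chain from $0$ to $0$. Their total defect is still $O(\Delta)$. By the conic Carathéodory theorem, a nonnegative combination of at most $mn+1$ of them has the same total flow and total defect.

Scale these pieces by their coefficients and concatenate them. Then scale the result by $1/Q$ and repeat it $Q$ times. We obtain a chain $(y_i,u_i,b_i)$ from $0$ to $0$ on $U$ with the required flow, $O(Q^{2r-2})$ segments and defect $O(\Delta)$.

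**Restore the other coordinates.** Let $\bar u_i=\sum_{l<i}u_l$ and $\bar u=\sum_lu_l$. Normalize $d_i=y_i-(B^\top\bar u_i)|_U$ to have first coordinate zero, and extend it by zero outside $U$. The sequence $d_i$ has size and total variation $O(\Delta)$.

Let $c'$ be $c_1$ with its $U$-coordinates lowered to their minimum. For a large constant $C$, start segment $i$ at

$$c'+B^\top\bar u_i+d_i+C\Delta\,\mathbf 1_U.$$

On $U$, this equals $y_i$ modulo constants. The repetition keeps every $\bar u_i$ within $O(\ell/Q)$ of the segment $[0,\bar u]$. Also $\operatorname{osc}(c_1+B^\top\bar u-c_h)\le D$.

Without the last term, all starts and ends are thus within $O(\Delta)$ of $[c_1,c_h]$, where $g=O(\Delta)$ by convexity. The last term then makes each label maximal among all $n$ coordinates. The result is a chain from $c_1$ to $c_h$ with defect $O(\Delta)$. ∎

#### A.5.2 From a strategy to a short chain

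Let $V'$ be the value for the same matrices and any parameters $(q',\alpha')$. Fix $v<V'$, and draw a word $w$ from a strategy with $J>v$ in that game.

Draw a vector $G$ of independent standard Gumbel variables, independently of $w$. Given $w$, the maximal coordinate $b_t$ of

$$y_t=B^\top N(t-1)+t^{\alpha'}(\log q'+G)$$

has the law of Hedge's action in round $t$. The logits move by $O(t^{-\alpha'})$ per round, and Gumbel differences have bounded densities. Hence $\Pr(b_{t+1}\ne b_t)=O(t^{-\alpha'})$.

Raise coordinate $b_t$ of $y_t$ just enough to obtain a segment with increment $e_{w[t]}$ and label $b_t$. The raise is always $O(1)$. If $b_{t+1}=b_t$, it is at most $((t+1)^{\alpha'}-t^{\alpha'})\operatorname{osc}(\log q'+G)$. So the rounds in $(T_1,T_2]$ form a chain from $B^\top N(T_1)$ to $B^\top N(T_2)$ with expected defect $O(T_2^{\alpha'}+T_2^{1-\alpha'})$. The expectation of $\langle A,\text{flow}\rangle$ is the strategy's expected payoff in these rounds.

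Put $\beta=(1-\alpha)/(2n+1)$ and $t_i=\lceil i^{1/\beta}\rceil$. Fix a large integer $I$. For $i<I$, let *block $i$* be the chain of the rounds $(Rt_i,Rt_{i+1}]$, scaled by $1/R$, and let $Y_i$ be its flow. Choose the integer $R$ so large that all these blocks have defect at most 1 with probability at least $1-1/I$, and

$$\mathbb E\sum_{l<i}\langle A,Y_l\rangle\ge vt_i-1\qquad(i\le I). \tag{18}$$

Work on the event that these defects are at most 1. Block $i$ has length $O(t_i/i)$. Compress it with $Q=i$, and then raise the label coordinate of every segment by $\gamma_i=t_i/i^{2n}$. The block now has $O(i^{2n-2})$ segments and defect $O(t_i/i^2)$.

Concatenating the increments, starting from $N(R)/R$, gives a continuous nondecreasing count path $x(t)$ with $|x(t)|=t$. Write the chain's score as $B^\top x(t)+d(t)$, where $d(t)$ is constant on segments and has first coordinate zero. On block $i$, the label leads by at least $\gamma_i$. The size and total variation of $d$ there are $O(t_i/i^2)$.

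#### A.5.3 Playing the chain against Hedge

**Realizing the offsets.** There are a constant $c>0$ and a Lipschitz map $M:\Delta_m\to\mathbb R^{m\times n}$ such that

$$h^B_{bb'}\big(x\circ M(x)d\big)=d_b-d_{b'}\qquad(d\in\mathbb R^n) \tag{19}$$

whenever $b$ and $b'$ are within $c$ of being best responses to $x$.

To see this, fix $x^0$. Nondegeneracy gives a linear map $M_0$, with values supported on the support of $x^0$, such that $h^B_{bb'}(M_0d)=d_b-d_{b'}$ for all best responses $b,b'$ to $x^0$. Near $x^0$, divide each nonzero row $a$ of $M_0$ by $x_a$. For a small enough neighborhood and $c$, no other column is within $c$ of being best. A finite Lipschitz partition of unity then gives $M$.

Start at a sufficiently large constant block index, and put

$$\xi(t)=\frac{M(x(t)/t)\,d(t)}{t},\qquad\chi(t)=e^{-2\operatorname{TV}_{[t,t_I]}(\xi)}\,(\mathbf 1+\xi(t)),$$

where $\operatorname{TV}$ denotes total variation. On block $i$, the size and variation of $\xi$ are $O(1/i^2)$. Hence $\chi$ is coordinatewise nondecreasing, and $\chi=\mathbf 1+O(1/i)$.

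The path $\chi(t)\circ x(t)$ is therefore nondecreasing, and it is continuous within segments. Along it, the label leads the true scores by at least $\gamma_i/2$. For columns within $c$ of being best at $x(t)/t$, this follows from (19). All other columns trail by $\Omega(t)$.

**Rounding to a word.** Choose a word $w'$ whose counts pass through all the points $\lfloor\chi(t)\circ x(t)\rfloor$ in order, and extend it arbitrarily. During a segment of block $i$ with increment $u$, it plays action $a$ at least $(1-O(1/i))u_a-O(1)$ times. Its counts stay within $O(1)$ of the path.

Since $\gamma_it_i^{-\alpha}\ge i$, Hedge with parameters $(q,\alpha)$ plays the label with probability $1-O(1/i)$ in these rounds. Block $i$ thus earns at least $\langle A,Y_i\rangle-O(t_i/i^2)$. The blocks before $i$ end by round $(1+O(1/i))t_i$. Summing gives

$$S_T(w')\ge\sum_{l<i}\langle A,Y_l\rangle-O(t_i/i)\qquad(t_i\le T\le t_{i+1},\ i<I).$$

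For a measurable choice, take the first word of length $t_I$ that satisfies these inequalities. Use any word on the exceptional event, which has probability at most $1/I$. By (18), the resulting law has $F_T\ge v-CT^{-\beta}$ for all $T\le t_I$. The constant $C$ does not depend on $v$, $I$ or $R$.

**Passing to the limit.** Let $I\to\infty$ and $v\uparrow V'$, and extract a subsequence along which every finite-prefix law converges. The limit defines a strategy with $F_T\ge V'-CT^{-\beta}$ for all $T$.

Hence $V\ge V'$. Exchanging the two parameter pairs gives $V=V'$, and (9) follows. Finally, $V-V_{\log T}=O((\log T)^{-\beta})$, which is absorbed by the error term in (6). ∎
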